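# A short proof of sure screening for $L_q$-norm learning under independent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Survival studies with very many covariates often begin by screening them. Hong, Chen, Kang and Li (2020) proposed doing so with $L_q$ distances between Kaplan–Meier curves, and stated an exponential bound on the probability of losing an active covariate. We derive this bound, with an exponent at least as large, from two short deterministic lemmas and the Dvoretzky–Kiefer–Wolfowitz inequality for uncensored data. The same argument covers sliced continuous covariates, without a density condition, and the fused and hybrid procedures. We make explicit three requirements that the original statement omits: censoring is independent overall and within strata, strata are not too rare, and follow-up covers most of the signal. Examples show that the statement is false if any one of them is dropped.

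*Key words and phrases:* Duhamel equation, Kaplan–Meier estimator, $L_q$-norm learning, quantile coupling, sure screening.

## 1. Introduction

Genomic studies of survival commonly record far more covariates than patients, and most covariates must be discarded before a model is fitted. Since Fan and Lv (2008), the basic guarantee asked of this step has been sure screening: all active covariates should be kept with probability tending to one.

Several model-free procedures obtain this guarantee by comparing distributions across strata. Mai and Zou (2015) fused Kolmogorov statistics over different slicings, and Liu et al. (2018) developed a Kolmogorov–Smirnov filter for censored outcomes. Hong et al. (2020), henceforth HCKL, used the $L_q$ distance between stratified Kaplan–Meier curves, weighted by the pooled curve. Their main result, Theorem 1, concerns $p$ categorical covariates with $O(n^\kappa)$ categories and signals of size $n^{-v}$. It bounds the probability of a false negative by $c_2p\exp(-c_1n^{1-3\kappa-2v}+\kappa\log n)$.

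Existing arguments rely on the theory of censored data. The supplement of HCKL starts from the strong consistency of Kaplan–Meier estimators (Földes and Rejtő, 1981) and of sample quantiles. In the closely related work of Hong et al. (2018), the power $n^{1-3\kappa}$ comes from an exponential inequality of Dabrowska (1989) and a lower bound on stratum sizes. One could instead quote the Kaplan–Meier inequality of Bitouzé et al. (1999). That is a substantial theorem in itself, and it leaves two difficulties: the weights in the $L_q$ distance are random, and the slices of a continuous covariate depend on the sample.

This paper gives a proof that quotes no result on censored data. It has two steps.

1. The product rule bounds the Kaplan–Meier error by the errors of two ordinary empirical distribution functions. The bound holds for every subset of the sample, so random stratum sizes and small risk sets need no separate treatment. Estimated slices require only a count of misplaced subjects.
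2. A quantile coupling moves the survival time to an earlier observed failure time, or to zero. One use of Minkowski's inequality then handles the random weights for all $1\le q\le\infty$.

The identity in the first step is a form of the Duhamel equation (Gill and Johansen, 1990). Bitouzé et al. (1999) already used that equation, together with empirical process theory, and they also weighted the error by the censoring survival function. Quantile coupling is classical, and the comparison of sample slices with population slices follows Mai and Zou (2015). Our contribution is to reduce the screening theorem to the two deterministic inequalities.

The theorem of HCKL cannot be proved from its printed conditions alone, because they allow, for example, every subject to be censored. We prove its full conclusion after adding Condition A below, on censoring, stratum probabilities and follow-up. Sections 2–4 state the results, and Section 5 shows that no part of Condition A can be deleted. Complete proofs are in the Supplementary Material that follows Section 6.

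## 2. The Screening Criteria

Let $(T_i,C_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(T,C,X)$, whose law may depend on $n$. Here $T>0$ is the survival time, $C$ is the censoring time and $X=(X_1,\ldots,X_p)$. We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1(T_i\le C_i)$. The function $S(t)=P(T>t)$ is assumed continuous; HCKL assume that it has a density. The active set $\mathcal M$ consists of the $j$ for which $P(T>t\mid X)$ depends on $X_j$ for some $t$.

Each covariate $X_j$ defines $K_j\ge2$ events $A_k$, called strata, and corresponding subsamples $I_k$. We suppress $j$ in this notation.

- If $X_j$ is categorical, then $A_k=\{X_j=k\}$ and $I_k=\{i:X_{ij}=k\}$.
- If $X_j$ has a continuous distribution function, then $A_k=\{Q_{k-1}\le X_j<Q_k\}$ and $I_k=\{i:\hat Q_{k-1}\le X_{ij}<\hat Q_k\}$. For $0<k<K_j$, $Q_k$ is the $k/K_j$ quantile and $\hat Q_k$ is the order statistic of rank $\lceil nk/K_j\rceil$. The outer endpoints are $-\infty$ and $\infty$.

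Write $S_k(t)=P(T>t\mid A_k)$. Let $\hat S_k$ and $\hat S$ be the Kaplan–Meier estimators from $I_k$ and from the whole sample. Each stays constant after its last failure time, and an empty product equals one. Let $t_1<\cdots<t_d$ be the observed failure times, and put $t_0=0$. The population criterion and its estimator are

$$
\Psi_j^{(q)}=\max_{k,k'}\|S_k(T)-S_{k'}(T)\|_q,
$$

$$
\widehat\Psi_j^{(q)}=\max_{k,k'}\Big[\sum_{l=1}^d|\hat S_k(t_l)-\hat S_{k'}(t_l)|^q\{\hat S(t_{l-1})-\hat S(t_l)\}\Big]^{1/q}.
$$

For $q=\infty$ they are the corresponding supremum distances. For a continuous covariate, $\Psi_j^{(q)}$ thus refers to its population slices. The selected set is

$$
\widehat{\mathcal M}=\{j:\widehat\Psi_j^{(q)}>cn^{-v}\}.\tag{2.1}
$$

We also need the part of the signal that occurs before a time $\tau\in(0,\infty]$:

$$
\Psi_{j,\tau}^{(q)}=\max_{k,k'}\|\{S_k(T)-S_{k'}(T)\}1(T<\tau)\|_q.
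$$

## 3. Sure Screening Properties

Fix $q\in[1,\infty]$. The first two conditions are those of HCKL, except that we need no upper limit on $\kappa$.

**Condition 1.** *The constants $c>0$ and $v\in[0,1/2)$ in (2.1) satisfy $\min_{j\in\mathcal M}\Psi_j^{(q)}\ge2cn^{-v}$.*

**Condition 2.** *For constants $c_0>0$ and $\kappa\ge0$, we have $K=\max_jK_j\le c_0n^\kappa$.*

**Condition A.** *There are constants $a,\theta>0$ such that, for every $j\in\mathcal M$:*

- *(A1) $T$ and $C$ are independent, both unconditionally and given each $A_k$;*
- *(A2) $P(A_k)\ge an^{-\kappa}$ for each $k$;*
- *(A3) for some $\tau\in(0,\infty]$, which may depend on $j$ and $n$, we have $\Psi_{j,\tau}^{(q)}\ge\frac34\Psi_j^{(q)}$ and $P(C\ge t\mid A_k)\ge\theta$ for all $k$ and all $t<\tau$.*

Part (A1) is the usual hypothesis for the consistency of $\hat S$ and $\hat S_k$, which HCKL invoke. It holds when $C$ is independent of $(T,X)$. Part (A2) holds when the stratum probabilities are at least of order $1/K$, and so is automatic for continuous covariates.

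Part (A3) holds when the probabilities $P(C\ge t\mid A_k)$ stay bounded away from zero up to the right endpoint of $T$, since then $\Psi_{j,\tau}^{(q)}=\Psi_j^{(q)}$. It also allows shorter follow-up and unbounded survival times. No lower bound on $P(Y\ge\tau)$ is required.

**Theorem 1.** *Let each covariate be categorical or continuous. Under Conditions 1, 2 and A, for every $n$,*

$$
P(\mathcal M\subset\widehat{\mathcal M})\ge1-7K|\mathcal M|\exp(-c_1n^{1-2\kappa-2v}),\qquad c_1=\frac{(a\theta c)^2}{7200}.\tag{3.1}
$$

*In particular, sure screening holds if $\log p=O(n^\alpha)$ with $0\le\alpha<1-2\kappa-2v$.*

Since $K\le c_0n^\kappa$ and $|\mathcal M|\le p$, the right side of (3.1) is at least

$$
1-7c_0\,p\exp(-c_1n^{1-3\kappa-2v-2\rho}+\kappa\log n)
$$

for every $\rho\ge0$. With $\rho=0$, this is the bound in Theorem 1 of HCKL. With general $\rho$, it is the bound in their Theorem 2. There $\rho$ comes from a lower bound on the covariate densities, which we do not need.

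## 4. Fused and Hybrid Learning

The fused procedure slices each continuous covariate in at most $N$ ways, using distinct numbers of slices. A categorical covariate keeps its single stratification. Let $\widetilde\Psi_j^{(q)}$ be the sum of $\widehat\Psi_j^{(q)}$ over the stratifications of $X_j$, and put

$$
\widetilde{\mathcal M}^{(q)}=\{j:\widetilde\Psi_j^{(q)}>cn^{-v}\}.
$$

In the fused form of our conditions, $\Psi_j^{(q)}$ and $\Psi_{j,\tau}^{(q)}$ are replaced by the corresponding sums. The number $K$ is the largest number of strata used, and the requirements on $A_k$ apply to every stratification.

**Theorem 2.** *Under the fused form of Conditions 1, 2 and A, for every $n$,*

$$
P(\mathcal M\subset\widetilde{\mathcal M}^{(q)})\ge1-7NK|\mathcal M|\exp(-c_1n^{1-2\kappa-2v}/N^2).\tag{4.1}
$$

*If these conditions hold for at least one of $q_1,\ldots,q_L$, each with its own threshold, then the hybrid set $\bigcup_l\widetilde{\mathcal M}^{(q_l)}$ satisfies the same bound with the constants of that $q_l$.*

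HCKL take $N\le\log n$. Since also $N\le K$, we then have $N^2\le c_0n^\kappa\log n$, and the right side of (4.1) is at least

$$
1-7c_0\,p\log n\,\exp\{-(c_1/c_0)n^{1-3\kappa-2v}/\log n+\kappa\log n\}.
$$

This implies the bounds in their Theorems 3 and 4. For Theorem 4 we keep the factor 2 between signal and threshold. It appears in their Conditions 1 and 4 but is missing from their Condition 6, and Example 4 shows that some margin is necessary.

## 5. Counterexamples

Examples 1–3 satisfy Conditions 1 and 2 with $v=\kappa=0$. They also satisfy the assumption of HCKL that $T$ and $C$ are independent given $X$. Each violates just one part of Condition A, and in each $P(\mathcal M\subset\widehat{\mathcal M})$ fails to tend to one. The proofs do not use this section.

**Example 1 (dependent censoring within strata).** Let $X_1,X_2$ be Bernoulli$(1/3)$ and $U$ be uniform on $(0,1)$, all independent. Put $T=1+|X_1-X_2|+U$. If $X_2=1$, let $C=3$; otherwise let an independent fair coin choose $C\in\{1/2,3\}$. Both covariates are active. Both have positive signal, because $P(T>2\mid X_j)$ takes the values $1/3$ and $2/3$.

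All censoring precedes all failures, so each Kaplan–Meier curve is the empirical survival function of its uncensored subjects. Given $X_1$ and $\delta=1$, the variable $X_2$ is Bernoulli$(1/2)$, and hence $T$ is uniform on $(1,3)$. The Glivenko–Cantelli theorem gives $\widehat\Psi_1^{(q)}\to0$.

**Example 2 (a rare category).** Let $p=1$, with no censoring. Take $P(X_1=2)=1/n=1-P(X_1=1)$, and let $T$ be uniform on $(0,k)$ given $X_1=k$. Then $\Psi_1^{(q)}\ge\Psi_1^{(1)}=1/4$, so we may take $c=1/8$. With probability tending to a positive limit, category 2 has exactly ten subjects, one failing in each tenth of $(0,1)$. On that event, $\widehat\Psi_1^{(q)}\le1/10+o_P(1)$.

**Example 3 (insufficient follow-up).** Let $p=1$, let $X_1$ be uniform on $\{1,2\}$, and let $T$ be uniform on $(k,k+1)$ given $X_1=k$. Then $\Psi_1^{(q)}\ge\Psi_1^{(1)}=1/2$. If $C=1$, no failure is observed and $\widehat\Psi_1^{(q)}=0$.

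**Example 4 (no margin).** Remove the censoring from Example 3. Whenever the category sizes $n_1,n_2$ are both positive,

$$
\widehat\Psi_1^{(1)}=\frac1n\Big(\frac{n_1+1}2+\frac{n_2-1}2\Big)=\frac12=\Psi_1^{(1)}.
$$

A threshold equal to the signal therefore loses the active covariate.

## 6. Conclusion

Under Condition A, the sure screening bounds for $L_q$-norm learning follow from the product rule, a quantile coupling and the classical inequality for empirical distribution functions. The resulting bounds hold at every sample size, and their numerical constants do not depend on $q$. The argument also replaces $3\kappa$ by $2\kappa$ in the main exponent and removes the density parameter $\rho$. We do not claim that these constants, the new exponent or the quantitative form of Condition A are optimal.

## Supplementary Material

The only concentration result we use is the inequality of Dvoretzky et al. (1956), with the constant of Massart (1990). If $F_n$ is the empirical distribution function of $n$ independent observations from any distribution function $F$, then

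$$
P\{\sup_t|F_n(t)-F(t)|\ge x\}\le2e^{-2nx^2},\qquad x>0.\tag{S.1}
$$

A monotone change of scale shows that the observations may take the value $+\infty$.

### S1. Two deterministic lemmas

For an event $A$ determined by $X$ and any set $I\subset\{1,\ldots,n\}$, define

$$
\begin{aligned}
R(t)&=P(A,\ Y\ge t),&\hat R(t)&=n^{-1}\#\{i\in I:Y_i\ge t\},\\
H(t)&=P(A,\ Y\le t,\ \delta=1),&\hat H(t)&=n^{-1}\#\{i\in I:Y_i\le t,\ \delta_i=1\}.
\end{aligned}
$$

Let $D(I,A)$ be the larger of $\sup|\hat R-R|$ and $\sup|\hat H-H|$. Write $S_A(t)=P(T>t\mid A)$. The Kaplan–Meier estimator from $I$ is

$$
\hat S_I(t)=\prod_{0<u\le t}\{1-\Delta\hat H(u)/\hat R(u)\},
$$

where the product runs over the jumps of $\hat H$.

**Lemma 1.** *Suppose that $P(A)>0$ and that $T$ and $C$ are independent given $A$. Put $\gamma(t)=P(A,\ C\ge t)$. Then, for every $I$ and every $t\ge0$,*

$$
\gamma(t)\,|\hat S_I(t)-S_A(t)|\le3D(I,A).
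$$

*Proof.* Fix $t$ with $\gamma(t)>0$, and write $D=D(I,A)$. For $0\le s\le t$, let

$$
b(s)=\prod_{s<u\le t}\{1-\Delta\hat H(u)/\hat R(u)\}.
$$

This right-continuous step function rises from $b(0)=\hat S_I(t)$ to $b(t)=1$, and its jumps satisfy $\hat R\,db=b\,d\hat H$. Independence gives $R=\gamma S_A$ and $dH=-\gamma\,dS_A$. Since $S_A$ is continuous, the product rule on $(0,t]$ yields

$$
S_A(t)-\hat S_I(t)=\int S_A\,db+\int b\,dS_A=\int\frac{R-\hat R}{\gamma}\,db+\int\frac b\gamma\,d(\hat H-H).
$$

On the right, the first integral is at most $D/\gamma(t)$ in absolute value, because $db$ has mass at most one and $\gamma$ is nonincreasing.

In the second, $b/\gamma$ is nondecreasing with values in $[0,1/\gamma(t)]$. Each level set $\{b/\gamma>z\}$ is therefore an interval, and its $d(\hat H-H)$-measure is at most $2D$ in absolute value. Integrating over $0<z<1/\gamma(t)$ bounds the second integral by $2D/\gamma(t)$. ∎

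**Lemma 2.** *Let the strata of $X_j$ satisfy $P(A_k)\ge\pi>0$. Suppose that $|\hat S-S|\le\eta$ and $\max_k|\hat S_k-S_k|\le\eta/\pi$ on $[0,\tau)$. Then, for every $q\in[1,\infty]$,*

$$
\widehat\Psi_j^{(q)}\ge\Psi_{j,\tau}^{(q)}-4\eta/\pi.
$$

*Proof.* Hold the data fixed and draw $T$ from $S$. On $\{T<\tau\}$, let $T^*$ be the first of $t_0,t_1,\ldots,t_d$ at which $\hat S\le S(T)+\eta$. Because $\hat S(T)\le S(T)+\eta$, this point exists and $T^*\le T$. Moreover,

$$
S(T^*)\le\hat S(T^*)+\eta\le S(T)+2\eta.
$$

Conditioning on $A_k$ multiplies the probability of any interval by at most $1/\pi$, so $0\le S_k(T^*)-S_k(T)\le2\eta/\pi$. Hence $\hat S_k(T^*)-S_k(T)$ lies in $[-\eta/\pi,\,3\eta/\pi]$ for every $k$. With $g=S_k-S_{k'}$ and $\hat g=\hat S_k-\hat S_{k'}$, we obtain

$$
|g(T)|\le|\hat g(T^*)|+4\eta/\pi\quad\text{on }\{T<\tau\}.\tag{S.2}
$$

For $l\ge1$, the event $T^*=t_l$ implies $\hat S(t_l)\le S(T)+\eta<\hat S(t_{l-1})$. Since $S(T)$ is uniform on $(0,1)$, this event has probability at most $\hat S(t_{l-1})-\hat S(t_l)$. Also $\hat g(t_0)=0$. Therefore

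$$
\|\hat g(T^*)1(T<\tau)\|_q\le\widehat\Psi_j^{(q)}.
$$

Apply Minkowski's inequality to (S.2) and maximize over $k,k'$. ∎

### S2. Proof of Theorem 1

Fix $j\in\mathcal M$, take $\tau$ from (A3), and put $\pi=an^{-\kappa}$. We show that, for every $x>0$,

$$
P\Big\{\widehat\Psi_j^{(q)}\le\Psi_{j,\tau}^{(q)}-\frac{60x}{\pi\theta}\Big\}\le7Ke^{-2nx^2}.\tag{S.3}
$$

Let $A_0$ be the whole sample space and $I_0=\{1,\ldots,n\}$. For $0\le k\le K_j$, let $I_k^\circ$ be the set of subjects who fall in $A_k$. Apply (S.1) to two variables: one equal to $-Y$ on $A_k$, and one equal to $Y$ on $A_k\cap\{\delta=1\}$, each being $+\infty$ elsewhere. Outside an event of probability at most $4(K+1)e^{-2nx^2}$, this gives

$$
\max_kD(I_k^\circ,A_k)<x.
$$

If $X_j$ is categorical, then $I_k=I_k^\circ$.

If $X_j$ is continuous, we count the misplaced subjects. We may assume $nx\ge1$, since otherwise the right side of (S.3) exceeds $14e^{-2}>1$. For $0<k<K_j$, the sets $\{i:X_{ij}<\hat Q_k\}$ and $\{i:X_{ij}<Q_k\}$ are nested. The first has size within one of $nk/K_j$, because ties have probability zero. By one more use of (S.1), the second has size within $nx$ of $nk/K_j$ for all $k$, except with probability at most $2e^{-2nx^2}$. Thus $I_k$ and $I_k^\circ$ differ in at most $2(nx+1)\le4nx$ subjects, each of whom changes $D$ by at most $1/n$.

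In both cases,

$$
D^*:=\max_{0\le k\le K_j}D(I_k,A_k)<5x
$$

outside an event of probability at most $(4K+6)e^{-2nx^2}\le7Ke^{-2nx^2}$.

For $t<\tau$, Condition A gives $P(C\ge t)\ge\theta$ and $P(A_k,\ C\ge t)\ge\pi\theta$. By Lemma 1, the hypotheses of Lemma 2 hold with $\eta=3D^*/\theta$. So $\widehat\Psi_j^{(q)}\ge\Psi_{j,\tau}^{(q)}-12D^*/(\pi\theta)$, which proves (S.3).

Finally, Condition 1 and (A3) give $\Psi_{j,\tau}^{(q)}\ge\frac32cn^{-v}$. Taking $x=\pi\theta cn^{-v}/120$ in (S.3), we find

$$
P(j\notin\widehat{\mathcal M})\le7K\exp(-c_1n^{1-2\kappa-2v}).
$$

Summing over $j\in\mathcal M$ gives (3.1). ∎

### S3. Proof of Theorem 2

Apply (S.3) with $x=\pi\theta cn^{-v}/(120N)$ to every stratification of every active covariate. Outside an event of probability at most $7NK|\mathcal M|\exp(-c_1n^{1-2\kappa-2v}/N^2)$, each summand of $\widetilde\Psi_j^{(q)}$ exceeds the corresponding $\Psi_{j,\tau}^{(q)}$ minus $cn^{-v}/(2N)$. Adding these inequalities gives

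$$
\widetilde\Psi_j^{(q)}>\tfrac32cn^{-v}-\tfrac12cn^{-v}=cn^{-v}\qquad\text{for all }j\in\mathcal M,
$$

which proves (4.1). The last assertion follows because the hybrid set contains each $\widetilde{\mathcal M}^{(q_l)}$. ∎
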